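# When the Karush–Kuhn–Tucker Theorem Can Be Restored: Intrinsic Criteria for Rewriting Degenerate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The Karush–Kuhn–Tucker theorem may fail because of the shape of the feasible set, or only because of the functions that describe it. We separate these two causes for problems in $\mathbb R^n$. We characterize the closed sets that can be described by finitely many $C^1$ inequalities so that the theorem holds at every local minimizer of every $C^1$ objective. For globally subanalytic sets, which include all feasible sets of polynomial programs, the criterion is pointwise: the regular normal cones (for $C^1$ data) or the proximal normal cones (for $C^2,\dots,C^\infty$ data) must be polyhedral. If $n\ge3$ and these cones have at most $\gamma$ generators, then $(n-2)\gamma+6$ inequalities suffice. For $\gamma>n$, as many as $(n-2)\gamma$ can be necessary. We also characterize the sets for which polynomial constraints suffice, and the compact sets that have a $C^1$ description with a Lipschitz error bound or with the Mangasarian–Fromovitz condition. Finally, at points with a convex tangent cone, we determine when the constraints can be rewritten so that the $p$-factor conditions hold for some $p$.

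**Keywords** Degenerate constraints · Constraint qualifications · Reformulation · Normal cones · $p$-regularity

**Mathematics Subject Classification** 90C30 · 90C46 · 49J52 · 14P10

## 1 Introduction

This paper concerns inequality-constrained problems at whose solutions the Karush–Kuhn–Tucker (KKT) conditions fail. Brezhneva and Tret'yakov [1] treat such problems with $p$-factor conditions, in which higher derivatives of the constraints replace vanishing gradients. For general degeneracies with $p=2$, they first rewrite the constraints without changing the feasible set. They leave open how far such a reduction extends to other problems and to $p>2$ [1, Sect. 9].

We study the question behind that reduction: *what can be achieved if every finite smooth description of the feasible set is allowed?* The answer can depend only on the set. Our first goal is to find the sets for which some description restores the classical KKT theorem, at all points and for all objectives at once. Our second goal is to find the corresponding criteria for bounded multipliers, for the Mangasarian–Fromovitz constraint qualification (MFCQ), and for the $p$-factor conditions.

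For a fixed description, the validity of the KKT theorem is characterized by Guignard's condition [2,3]. Regularization by rewriting is known for convex programs [5] and under constant rank assumptions [6,7]. Our criteria impose no condition on the original constraints. Section 8 discusses earlier work further.

Section 2 states the problem. Section 3 solves it in class $C^1$ for arbitrary closed sets. One consequence is that a finite union of sets satisfying Guignard's condition everywhere can itself be described so that the condition holds everywhere. Section 4 shows that every closed globally subanalytic set has a best description: the KKT theorem holds for it at every point where it can hold for any description of the same smoothness. That section also bounds the number of constraints. Section 5 treats bounded multipliers and the MFCQ for compact sets. Section 6 treats polynomial descriptions and then answers the reduction question for all $p$ at points with a convex tangent cone. Examples are in Sect. 7 and conclusions in Sect. 9.

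## 2 Formulation of the Problem

Let $S\subset\mathbb R^n$ be nonempty and closed, and consider

$$\min f(x)\quad\text{s.t.}\quad x\in S. \tag{1}$$

For $1\le r\le\infty$, a *$C^r$ description* of $S$ is a finite family $g_1,\dots,g_m\in C^r(\mathbb R^n)$ with $S=\{x: g_i(x)\le0\ \forall i\}$. An equality counts as two inequalities. For $x\in S$, put

$$I(x)=\{i:g_i(x)=0\},\qquad K_g(x)=\operatorname{cone}\{g_i'(x):i\in I(x)\},$$

$$N_r(x)=\{-f'(x): f\in C^r \text{ has a local minimum on } S \text{ at } x\}.$$

The KKT conditions say that $-f'(x)\in K_g(x)$. Clearly $K_g(x)\subset N_r(x)$.

Let $T(x)$ be the Bouligand tangent cone to $S$. By [4, Theorem 6.11], $N_1(x)$ is the regular normal cone $N(x)=T(x)^\circ$. For $r\ge2$, Taylor's formula shows that $N_r(x)$ is the proximal normal cone $P(x)$. This is the set of $v$ for which there is $c\ge 0$ with

$$\langle v,y-x\rangle\le c\,|y-x|^2\qquad\forall y\in S. \tag{2}$$

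Quadratic objectives already produce all of $P(x)$.

**Definition 2.1** A $C^r$ description is *$r$-exact at $x$* if $K_g(x)=N_r(x)$, and *$r$-exact* if this holds at every $x\in S$. A polynomial or analytic description is *exact* if it is $\infty$-exact.

Thus $r$-exactness means that the KKT theorem holds for all $C^r$ objectives. For $r=1$ it is Guignard's condition.

For example, the KKT theorem fails at the origin for the constraints $-x_1^2-x_2\le0$, $x_1^{12}+x_2^3\le0$ [1, Sect. 2]. Replacing the second constraint by $x_1^4+x_2\le0$ removes the failure. No replacement works at the vertex of the circular cone $x_1\ge(x_2^2+x_3^2)^{1/2}$, because its normal cone is not finitely generated. The difficulty in general is that failure may occur at infinitely many points, while only finitely many constraints are allowed.

Call a function *valid* if it is nonpositive on $S$. There is a nonnegative $C^\infty$ function $g_S$ that vanishes exactly on $S$. Adjoining $g_S$ turns any finite family of valid functions into a description.

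**Notation** The distance between two closed convex cones is the Hausdorff distance between their intersections with $[-1,1]^n$. The resulting metric space is compact, and the projection $\Pi_Ka$ of a vector $a$ onto $K$ is continuous in $K$ [4, Chap. 4]. A cone is *pointed* if it contains no line. A set is *locally closed* if it is relatively closed in an open set. We write $t_+=\max(t,0)$.

## 3 Restoring the KKT Theorem on an Arbitrary Closed Set

**Definition 3.1** The set $S$ is *subsmooth along* $A\subset S$ if, for every $\bar x\in A$ and $\varepsilon>0$, there is an open neighborhood $W$ of $\bar x$ such that

$$\langle v,y-x\rangle\le\varepsilon|v||y-x|\qquad\forall x\in A\cap W,\ y\in S\cap W,\ v\in N(x). \tag{3}$$

For $A=S$, this is subsmoothness in the sense of [8].

**Theorem 3.1** *A closed set $S$ has a $1$-exact description if and only if both of the following hold.*

(i) *There is $\gamma$ such that every cone $N(x)$ is generated by $\gamma$ vectors.*

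(ii) *$S$ is a finite union of locally closed sets $A$ such that $N|_A$ is continuous and $S$ is subsmooth along $A$.*

The proof uses two lemmas. The first is a one-sided form of Whitney's extension theorem.

**Lemma 3.1** *Let $A\subset S$ be nonempty and relatively closed in an open set $U$, and let $S$ be subsmooth along $A$. Let $v:A\to\mathbb R^n$ be continuous, with $v(x)\in N(x)$. Then there is $g\in C^1(U)$ such that $g=0$ and $g'=v$ on $A$, and $g<0$ on $(S\cap U)\setminus A$.*

*Proof* Apply (3) to $x,y\in A$ in both orders. By the continuity of $v$, we get $\langle v(x),y-x\rangle=o(|y-x|)$ as $x,y\to\bar x\in A$. This is the hypothesis of Whitney's $C^1$ extension theorem [9]. Applied locally and combined with a partition of unity, that theorem gives $G\in C^1(U)$ with $G=0$ and $G'=v$ on $A$.

For $y\in S$ near $\bar x$, expand $G$ at a point of $A$ nearest to $y$. By (3),

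$$G(y)_+=o(\operatorname{dist}(y,A))\qquad\text{as } S\ni y\to\bar x.$$

Take a Whitney partition of unity $(\varphi_k)$ on $U\setminus A$ [10, Chap. VI]. Its supports $Q_k$ are compact and have bounded overlap. Their diameters $d_k$ are comparable to their distances from the complement of $U\setminus A$, and $|\varphi_k'|\le C/d_k$. Put

$$m_k=d_k^2+\max_{S\cap Q_k}G_+,\qquad w=\sum_k m_k\varphi_k,$$

where an empty maximum is zero and $w=0$ on $A$. As $Q_k$ approaches $\bar x\in A$, we have $m_k=o(d_k)$. Hence $w=o(\operatorname{dist}(\cdot,A))$ and $w'\to0$ at $\bar x$. Thus $w\in C^1(U)$ and $w'=0$ on $A$. Since $w>G$ on $(S\cap U)\setminus A$, the function $g=G-w$ is as required. □

**Lemma 3.2** *Let $U$ be open and $g\in C^r(U)$. There is a smooth $\theta>0$ on $U$ such that $\theta g$, extended by zero, belongs to $C^r(\mathbb R^n)$.*

*Proof* Choose nonnegative $\psi_j\in C_c^\infty(U)$ whose positivity sets cover $U$. Choose $\varepsilon_j>0$ so that the $C^j$ norm of $\varepsilon_j\psi_j$ and the $C^{\min(j,r)}$ norm of $\varepsilon_j\psi_jg$ are at most $2^{-j}$. Take $\theta=\sum_j\varepsilon_j\psi_j$. □

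*Proof* (Theorem 3.1) *Necessity.* Let $g$ be $1$-exact. Condition (i) is immediate. Partition $S$ according to $I(x)$ and to the list of subsets of $I(x)$ whose gradients are linearly independent. This gives finitely many locally closed sets $A$.

Fix $\bar x\in A$. By Carathéodory's theorem, each $v\in N(x)$ is a nonnegative combination of independent active gradients. For $x\in A$, the same gradients are independent at $\bar x$. So there is $C$ such that, for $x\in A$ near $\bar x$, each $v\in N(x)$ has a representation

$$v=\sum_{i\in I(x)}\lambda_ig_i'(x),\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i\le C|v|. \tag{4}$$

For $i\in I(x)$ and $y\in S$, we have $0\ge g_i(y)=\langle g_i'(x),y-x\rangle+o(|y-x|)$ as $x,y\to\bar x$. Together with (4), this gives (3).

For $z\in A$, the vector $\sum\lambda_ig_i'(z)$ lies in $N(z)$, so

$$\operatorname{dist}(v,N(z))\le C|v|\max_i|g_i'(x)-g_i'(z)|. \tag{5}$$

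The same estimate holds with $x$ and $z$ exchanged when both are near $\bar x$. Hence $N|_A$ is continuous.

*Sufficiency. Step 1: continuous generators.* Fix a set $A$ from (ii). The polytopes $N(x)\cap[-1,1]^n$ vary continuously on $A$. By (i), they have a bounded number of vertices.

Every vertex of a limit polytope is a limit of vertices, as one sees by maximizing a linear form that exposes it. Therefore the number of vertices is lower semicontinuous. The set $A_k$ on which this number equals $k$ is locally closed, and the vertices can be labeled continuously on $A_k$ near each of its points.

Consider the forms $\ell_j(v)=\sum_i j^{i-1}v_i$ for $1\le j\le nk^2$. A nonzero vector is annihilated by at most $n-1$ of them. So at each $x\in A_k$, some $\ell_j$ takes distinct values at the $k$ vertices. For fixed $j$, this happens on a relatively open subset of $A_k$, and there the order of these values labels the vertices continuously.

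We have thus covered $S$ by finitely many locally closed sets along which $S$ is subsmooth, and on each of which finitely many continuous fields generate $N$.

*Step 2: constraints.* Apply Lemma 3.1 and then Lemma 3.2 to each of these fields $v$. We obtain a valid $C^1$ function that vanishes on the domain of $v$ and has gradient $\theta v$ there, with $\theta>0$. These functions and $g_S$ form a $1$-exact description. □

*Remark 3.1* For a $1$-exact description, the linearized cone $K_g(x)^\circ$ is the closed convex hull of $T(x)$. So $S$ has a $C^1$ description satisfying Abadie's condition $K_g(x)^\circ=T(x)$ everywhere if and only if (i) and (ii) hold and all its tangent cones are convex.

**Corollary 3.1** *A finite union of sets with $1$-exact descriptions has a $1$-exact description.*

*Proof* Consider two sets $S_1,S_2$, each partitioned as in the proof of necessity. Off $S_1\cap S_2$, the union agrees locally with one of them.

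On the intersection of a piece of $S_1$ and a piece of $S_2$, the normal cone to the union is the intersection of the two normal cones, and (3) is inherited. Generators of the intersection of two finitely generated cones can be chosen as semialgebraic functions of their generators. Such functions are continuous on each member of a finite partition into locally closed sets. Pull this partition back by the constraint gradients and apply Step 2. □

Corollary 3.1 applies to programs with complementarity, vanishing or cardinality constraints whose branches satisfy Guignard's condition everywhere. Each such program can be written as a $C^1$ nonlinear program in the same variables, with KKT points exactly those at which $\langle f'(x),h\rangle\ge0$ for all $h\in T(x)$.

## 4 A Pointwise Criterion for Polynomial and Analytic Problems

We call globally subanalytic sets and maps *tame*. Semialgebraic sets are tame. So is the intersection of a closed ball with a set defined by finitely many inequalities that are analytic near that ball. We use these standard facts [11]:

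- Sets defined from tame sets by first-order formulas are tame, and tame families of nonempty sets have tame selections.
- The finite members of a tame family have bounded cardinality.
- After a closed tame subset of smaller dimension is removed, a tame set becomes an analytic manifold on which finitely many given tame maps are analytic.
- If a tame subset of a tame manifold has empty interior, its closure has smaller dimension than the manifold.
- A compact tame set has a finite triangulation compatible with any finite tame partition.

### 4.1 The Best Description

**Theorem 4.1** *Let $S$ be closed and tame, let $1\le r\le\infty$, and let $\Sigma$ be the set of points at which $N_r(x)$ is polyhedral. There is a $C^r$ description of $S$ that is $r$-exact at every point of $\Sigma$. No $C^r$ description is $r$-exact at any other point. Moreover, $\dim(S\setminus\Sigma)\le n-3$ if $r=1$, and $\dim(S\setminus\Sigma)\le n-2$ if $r\ge2$.*

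A negative bound means that $S\setminus\Sigma$ is empty. In particular, every closed tame subset of the plane has a $1$-exact description.

**Lemma 4.1** *Let $M\subset S$ be a tame manifold. After a closed tame subset of smaller dimension is removed from $M$, the set $S$ is subsmooth along $M$.*

*Proof* Let $M_{jk}$ be the tame set of $x\in M$ such that $\langle v,y-x\rangle\le|v||y-x|/j$ for all $v\in N(x)$ and all $y\in S$ with $|y-x|\le1/k$. For fixed $j$, these sets cover $M$, because $\operatorname{dist}(y-x,T(x))=o(|y-x|)$ as $S\ni y\to x$.

By Baire's theorem, $O_j=\bigcup_k\operatorname{int}_M M_{jk}$ is open and dense in $M$, and $\bigcap_jO_j$ is dense. At each $\bar x$ in this intersection, the requirement of Definition 3.1 holds with $A=M$. The set of points where it fails is therefore tame with empty interior. Remove its closure. □

*Proof* (Theorem 4.1) The cone $K_g(x)$ is always polyhedral, which proves the second assertion.

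Let $L(x)$ be the lineality space of $N_r(x)$. The sets of unit vectors on extreme rays of $N_r(x)\cap L(x)^\perp$ form a tame family, and they are finite for $x\in\Sigma$. Hence there is $\gamma$ such that $N_r(x)$ has $\gamma$ generators for every $x\in\Sigma$. In particular, $\Sigma$ is tame.

Choose tame fields $v_1,\dots,v_\gamma$ on $S$ as follows. On $\Sigma$ they list a generating set of $N_r(x)$ of least size, followed by zeros. Off $\Sigma$ they vanish. If $r\ge2$, also choose a tame function $c(x)$ such that (2) holds for all $v_j(x)$.

By descending induction, we obtain closed tame sets

$$S=Z_n\supset Z_{n-1}\supset\dots\supset Z_{-1}=\emptyset,\qquad\dim Z_d\le d,$$

such that each $M_d=Z_d\setminus Z_{d-1}$ is empty or an analytic $d$-manifold on which the chosen maps are analytic. If $r=1$, Lemma 4.1 lets us also require that $S$ be subsmooth along $M_d$.

Since $M_d\subset S$, the cone $N_r(x)$ lies in the $(n-d)$-dimensional normal space to $M_d$. Convex cones in a line and closed convex cones in a plane are polyhedral. This proves the dimension bounds.

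Fix $d$ and $v=v_j|_{M_d}$. If $r=1$, apply Lemma 3.1 to $v$. If $r\ge2$, take a smooth retraction $\pi:U\to M_d$ of an open neighborhood of $M_d$, and put

$$G(y)=\langle v(\pi y),\,y-\pi y\rangle-c(\pi y)\,|y-\pi y|^2 .$$

By (2), $G\le0$ on $S\cap U$. On $M_d$ we have $G=0$, and $G'=v$ because $v$ is normal to $M_d$.

In both cases, Lemma 3.2 gives a valid function $g_{dj}\in C^r(\mathbb R^n)$ that vanishes on $M_d$ and whose gradient there is a positive multiple of $v_j$. The functions $g_{dj}$ and $g_S$ form the required description. □

### 4.2 The Number of Constraints

A single point can force $\gamma$ constraints. The worst case over all points is larger by a factor of about $n$.

**Theorem 4.2** *Let $n\ge3$ and $1\le r\le\infty$. If $S$ is closed and tame and each $N_r(x)$ is generated by $\gamma$ vectors, then $S$ has an $r$-exact description with at most $(n-2)\gamma+6$ constraints. For every $\gamma\ge n+1$, there is such a semialgebraic set for which every $r$-exact description has at least $(n-2)\gamma$ constraints.*

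*Proof* In the preceding construction, each of $M_0,\dots,M_{n-3}$ needs at most $\gamma$ functions. A polyhedral cone in a plane has a generating set of size at most three, and one in a line has a generating set of size at most two. So $M_{n-2}$, $M_{n-1}$ and $M_n$ need at most $3$, $2$ and $0$ functions. Counting $g_S$ gives the upper bound.

For the lower bound, write $x=(u,z)\in\mathbb R^{n-3}\times\mathbb R^3$ and set $u_0=1$. Take pyramids $Q_0,\dots,Q_{n-3}\subset\mathbb R^3$ with apex $0$ over convex $\gamma$-gons. Choose them so that the $(n-2)\gamma$ outer normal rays of their lateral facets are distinct. Let

$$S=\bigcup_{d=0}^{n-3}S_d,\qquad S_d=\{(u,z):u_i=0\ \forall i>d,\ z\in u_d^2Q_d\}.$$

This set is closed and semialgebraic, and it contains $\mathbb R^{n-3}\times\{0\}$.

A point of $S$ with $z\ne0$ belongs to only one $S_d$. Near it, the substitution $z\mapsto z/u_d^2$ turns $S$ into $\mathbb R^d\times\{0\}\times Q_d$, at a point where at most three facets of $Q_d$ meet. The normal cone there needs at most $3+(n-2)\le\gamma$ generators.

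Every other point lies in one of the sets $E_d=\{(u,0):u_d\ne0,\ u_i=0\ \forall i>d\}$. Near such a point, the sets $S_e$ with $e<d$ are absent, and those with $e>d$ satisfy $|z|\le Cu_e^2$. Hence

$$N(x)=P(x)=\{0\}\times(\operatorname{cone}Q_d)^\circ\qquad(x\in E_d).$$

Call the $\gamma$ extreme rays of this cone the rays of level $d$.

Let $g$ be $r$-exact. At any $x_d\in E_d$, there are $\gamma$ constraints whose gradients are nonzero and span the rays of level $d$. Near $x_d$, these gradients avoid the rays of all other levels. Since $E_d\subset\overline{E_{d+1}}$, we can choose $x_0,x_1,\dots,x_{n-3}$ successively, each in all the open neighborhoods obtained before. The resulting $n-2$ groups of $\gamma$ constraints are disjoint. □

## 5 Bounded Multipliers and the Mangasarian–Fromovitz Condition

The factor $\theta$ in Lemma 3.2 can make multipliers unbounded. We now determine when this can be avoided. Write $\nu_g(x)=\max_i g_i(x)_+$ for the constraint violation.

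**Theorem 5.1** *For a compact set $S$, the following are equivalent.*

(a) *$S$ has a $C^1$ description for which (4) holds, with one constant $C$, for all $x\in S$ and $v\in N(x)$.*

(b) *$S$ has a $C^1$ description with $\operatorname{dist}(x,S)\le C\nu_g(x)$ near $S$, for some $C$.*

(c) *$S$ is subsmooth, and it is a finite union of subsets on each of which $N$ is uniformly continuous.*

(d) *For every $\varepsilon>0$, $S$ has a $C^1$ description such that, near $S$,*
$$(1-\varepsilon)\operatorname{dist}(x,S)\le\nu_g(x)\le(1+\varepsilon)\operatorname{dist}(x,S).$$

*Moreover, $S$ has a $C^1$ description by inequalities satisfying the MFCQ at every point if and only if* (c) *holds and every $N(x)$ is pointed.*

Condition (c) does not assume that the normal cones are polyhedral. That is a consequence of the theorem.

*Proof* Clearly (d) implies (b).

(b)⇒(a). Let $f\in C^1$ have a local minimum on $S$ at $x$, and let $L>|f'(x)|$. Then $f+L\operatorname{dist}(\cdot,S)$ has an unconstrained local minimum at $x$, and hence so does $f+LC\nu_g$. Therefore
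$$-f'(x)\in LC\operatorname{conv}\bigl(\{0\}\cup\{g_i'(x):i\in I(x)\}\bigr).$$
Let $L$ decrease to $|f'(x)|$.

(a)⇒(c). As in Theorem 3.1, (4) implies (3), now with $A=S$. By (5), $N$ is uniformly continuous on each set where $I(x)$ is constant.

(c)⇒(d). Let $X_1,\dots,X_k$ be the subsets in (c), and let $K_j$ be the continuous extension of $N|_{X_j}$ to $\overline{X_j}$. Passing to the limit in (3) shows that $K_j(x)\subset N(x)$.

Assume $\varepsilon<1$, and take a finite $\varepsilon/2$-net in the unit sphere. For each $a$ in the net, put

$$u_{ja}(x)=\Pi_{K_j(x)}a,\qquad A_{ja}=\{x\in\overline{X_j}:|u_{ja}(x)|\ge1/2\}.$$

The field $u_{ja}$ is continuous, $|u_{ja}|\le1$, and $A_{ja}$ is compact. For each nonempty $A_{ja}$, Lemma 3.1 with $U=\mathbb R^n$ gives a valid function $g_{ja}$. On $S$ it vanishes exactly at the points of $A_{ja}$, and its gradient there is $u_{ja}$.

Let $z\notin S$ have a nearest point $x\in X_j$. Write $z=x+tv$ with $t=\operatorname{dist}(z,S)$. Then $v\in N(x)=K_j(x)$. Choose $a$ with $|a-v|\le\varepsilon/2$. Projections are nonexpansive, so $|u_{ja}(x)-v|\le\varepsilon/2$ and $x\in A_{ja}$. It follows that

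$$g_{ja}(z)\ge(1-\varepsilon/2)t-o(t),$$

uniformly in $x$. This gives the lower estimate near $S$.

For the upper estimate, suppose that $z_l\to\bar x\in S$ and $g_{ja}(z_l)>0$. Then $\bar x\in A_{ja}$, so $|g_{ja}'(\bar x)|\le1$. Comparing $z_l$ with a nearest point of $S$ gives $g_{ja}(z_l)\le(1+o(1))\operatorname{dist}(z_l,S)$.

By compactness, both estimates hold in a neighborhood $W$ of $S$. Add one smooth constraint that is negative on $S$ and positive outside $W$. The result is a description satisfying (d).

In this description, every active gradient is a nonzero element of $N(x)$. If $N(x)$ is pointed, the convex hull of the active gradients omits zero, which is the MFCQ. Conversely, the MFCQ gives $N(x)=K_g(x)$ and makes this cone pointed. By compactness, the convex hulls of the active gradients stay uniformly away from zero, so (a) holds. □

**Corollary 5.1** *A compact tame set satisfies* (a)–(d) *if and only if it is subsmooth and, for each $\bar x\in S$, only finitely many cones arise as limits of $N(x_l)$ with $S\ni x_l\to\bar x$.*

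*Proof* Under (c), each subset contributes at most one limit.

For the converse, we use the generic continuity of tame set-valued maps [12], which can be seen as follows. On a tame manifold in $S$, each function $\operatorname{dist}(a,N(\cdot))$ with $a\in\mathbb Q^n$ is continuous on an open dense set. So the tame set of continuity points of $N$ on that manifold is dense.

By induction on dimension, $S$ has a finite tame partition on whose members $N$ is continuous. Take a compatible triangulation, an open simplex $\sigma$, and a point $\bar x\in\bar\sigma$. There are arbitrarily small neighborhoods $W$ of $\bar x$ for which $\sigma\cap W$ is connected. The set of limits of $N|_\sigma$ at $\bar x$ is therefore a decreasing intersection of compact connected sets. It is connected and finite, so it is a single cone. Thus $N|_\sigma$ extends continuously to $\bar\sigma$ and is uniformly continuous. □

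## 6 Polynomial Descriptions and the p-Factor Conditions

### 6.1 When Polynomial Constraints Suffice

A set is *basic* if it has some polynomial description. A set is *Zariski locally closed* if it is a difference of two real algebraic sets.

**Theorem 6.1** *A closed set $S$ has an exact polynomial description if and only if both of the following hold.*

(i) *$S$ is basic.*

(ii) *$S$ is covered by finitely many Zariski locally closed sets $Z$, for each of which there are finitely many polynomial vector fields whose values generate $P(x)$ at every $x\in S\cap Z$.*

*Proof* For necessity, take the sets $Z_I=\{x:g_i(x)=0\iff i\in I\}$ and the fields $g_i'$, $i\in I$.

For sufficiency, we prove the following claim. For every real algebraic set $Y$, there are finitely many valid polynomials whose active gradients generate $P(x)$ at each $x\in S\cap Y$. The case $Y=\mathbb R^n$, together with (i), gives the theorem.

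We use induction on $\dim Y$, starting from the empty set. We may assume that $Y$ is irreducible and that $S\cap Y$ is Zariski dense in $Y$. Then one of the sets $Z$ contains a nonempty Zariski open subset of $Y$.

At a nonsingular point, the ideal of $Y$ is locally generated by $s=n-\dim Y$ polynomials with independent gradients [13, Sect. 3.3]. Denote them by $F=(F_1,\dots,F_s)$. We can choose a polynomial $\rho$, not identically zero on $Y$, such that $Y_\rho=Y\setminus\{\rho=0\}$ has these properties:

1. $Y_\rho=\{F=0,\ \rho\ne0\}\subset Z$, and $\Delta=\det(F'F'^{\top})>0$ on $Y_\rho$.
2. $S\cap Y_\rho$ is open in $Y_\rho$.
3. The fields attached to $Z$ satisfy (2) on $S\cap Y_\rho$ with a locally bounded constant.

For properties 2 and 3, we make $\rho$ vanish on the boundary of $S\cap Y$ in $Y$ and on the discontinuities of a semialgebraic choice of the constant. Both sets have dimension less than $\dim Y$.

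Let $v$ be one of the fields. By property 2, $v$ is normal to $Y_\rho$ on $S\cap Y_\rho$. If $s=0$, then $v$ vanishes there and needs no constraint. Otherwise put

$$G=\langle\operatorname{adj}(F'F'^{\top})F'v,\;F\rangle .$$

This polynomial vanishes on $Y$, and $G'=\Delta v$ on $S\cap Y_\rho$.

Let $x\in S$ be near a point of $S\cap Y_\rho$, and let $y$ be a point of $Y$ nearest to $x$. Then $y\in S\cap Y_\rho$. By properties 3 and 1,

$$G(x)=\Delta(y)\langle v(y),x-y\rangle+O(|x-y|^2)\le C_1|x-y|^2\le C_2|F(x)|^2 .$$

Hence the semialgebraic function $G_+/|F|^2$, defined as zero where $F=0$, is locally bounded on $S\setminus\{\rho=0\}$.

Identify this domain with the closed set $\{(x,t):x\in S,\ t\rho(x)=1\}$. The supremum of our function over the ball of radius $R$ is finite and semialgebraic in $R$, so it grows at most polynomially. Thus, for some $C$ and some integer $k\ge1$,

$$G\le C(1+|x|^2+\rho^{-2})^k|F|^2\qquad\text{on } S\setminus\{\rho=0\}.$$

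Consequently, the polynomial

$$g=\rho^{2k}G-C\bigl(1+\rho^2(1+|x|^2)\bigr)^k|F|^2$$

is valid. It vanishes on $Y$, and $g'=\rho^{2k}\Delta v$ on $S\cap Y_\rho$. Doing this for each field settles $S\cap Y_\rho$. The induction hypothesis applies to $Y\cap\{\rho=0\}$. □

**Corollary 6.1** *Every set defined by finitely many affine inequalities and complementarity conditions between affine functions has a polynomial description that is $1$-exact.*

*Proof* The set is basic. Partition $\mathbb R^n$ according to which of the affine functions vanish. Near every feasible point of a given piece, $S$ is a translate of the same finite union of polyhedral cones. So $P(x)=N(x)$ is a constant polyhedral cone on that piece. □

### 6.2 When the p-Factor Conditions Can Be Restored

Fix $\bar x=0\in S$ and a $C^1$ description of $S$. Suppose that each constraint active at $0$ is assigned an order $p_i\ge1$ such that $g_i\in C^{p_i}$ and the derivatives of $g_i$ of order less than $p_i$ vanish at $0$. Put $q_i(h)=g_i^{(p_i)}(0)[h]^{p_i}/p_i!$ and $H=\{h:q_i(h)\le0\ \forall i\in I(0)\}$.

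**Definition 6.1** The description satisfies the *$p$-factor rule* at $0$, where $p=\max p_i$, if the following holds. For every $f\in C^1$ with a local minimum on $S$ at $0$ and every nonzero $h\in H$, either $\langle f'(0),h\rangle>0$ or

$$f'(0)+\sum_{i:\,q_i(h)=0}\lambda_i\,g_i^{(p_i)}(0)[h]^{p_i-1}=0\qquad\text{for some }\lambda_i\ge0. \tag{6}$$

This is the form of the necessary conditions in [1, Theorems 4.4 and 6.1]. No constraint qualification is part of the definition.

**Theorem 6.2** *Let $S$ be closed, let $0\in S$, and let $D$ be the closed convex hull of $T(0)$. Suppose that one of the following holds.*

(i) *$D$ is polyhedral.*

(ii) *$D$ is generated by a compact convex set $B$ in a hyperplane $\{\ell=1\}$, with $\ell$ linear, and $B$ has an exact polynomial description in that hyperplane.*

*Then some description of $S$ satisfies the $p$-factor rule at $0$ for some $p$. If $T(0)$ is convex, the converse also holds.*

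*Proof* Equation (6) says that $-f'(0)\in K_q(h)$. By Euler's identity, it implies $\langle f'(0),h\rangle=0$. The vector $-f'(0)$ ranges over $N(0)=D^\circ$. So the rule is equivalent to

$$H\subset D\qquad\text{and}\qquad D^\circ\cap h^\perp\subset K_q(h)\quad\forall h\in H\setminus\{0\}. \tag{7}$$

Here $D^\circ\cap h^\perp$ is the normal cone to $D$ at $h$. If $D$ has a compact base $B\subset\{\ell=1\}$ and $h\in B$, then restricting linear forms to $\ker\ell$ is an isomorphism on $h^\perp$. It carries this cone onto the normal cone to $B$ at $h$. Recall also that regular and proximal normals agree for convex sets.

*Sufficiency.* In case (i), take linear forms $q_i$ that define $D$. In case (ii), homogenize the nonconstant polynomials of an exact description of $B$ with respect to $\ell$. Add the forms $-\ell$ and $|h|^2-R\ell(h)^2$, where $R>\max_B|h|^2$. In both cases $H=D$ and (7) holds.

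It remains to realize these forms by valid constraints. Let $p_i=\deg q_i$. Since $q_i\le0$ on $T(0)$, we have $q_i(x)_+=o(|x|^{p_i})$ as $S\ni x\to0$. Take a smooth dyadic partition of unity $\chi_j(x)=\chi(2^jx)$, $j\in\mathbb Z$, on $\mathbb R^n\setminus\{0\}$. Put

$$w_i=\sum_j\Bigl(\max_{S\cap\operatorname{supp}\chi_j}(q_i)_+\Bigr)\chi_j,\qquad w_i(0)=0.$$

The coefficients are $o(2^{-jp_i})$ as $j\to\infty$. So $w_i\in C^{p_i}$, and its derivatives up to order $p_i$ vanish at $0$. The functions $g_i=q_i-w_i$ are valid and have the required forms. Finally add $g_S$, with order $1$ and zero form.

*Necessity.* Let $T(0)=D$, and suppose that the rule holds. Taylor's formula gives $T(0)\subset H$. By (7), $H=D$, and the forms $q_i$ describe $D$ exactly at every nonzero point.

If $D$ contains a line, take $h\ne0$ on it. Then $D^\circ=D^\circ\cap h^\perp=K_q(h)$ is polyhedral, so (i) holds. If $D=\{0\}$, then (i) holds as well. Otherwise $D$ has a compact base $B$, and the restrictions of the $q_i$ form an exact polynomial description of $B$. □

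Thus the algebraic criterion of Theorem 6.1 governs the $p$-factor rule even when the constraints are not required to be polynomial.

## 7 Examples

**Example 7.1** (A removable failure) The set in [1, Example 5.1] is

$$S=\{x_1\ge0,\ x_2\ge0,\ x_2+x_2^2+x_3^2\le x_1^2\}.$$

Its tangent cone at $0$ is $\{h_2=0,\ |h_3|\le h_1\}$. Adding the valid constraints $\pm x_3-x_1\le0$ restores the classical KKT theorem there for every $C^1$ objective.

**Example 7.2** (Multipliers exist but cannot be bounded) Let $S=\{x_2^2+x_3^2\le x_1^4,\ -1\le x_1\le1\}$. Adding $\pm x_2-x_1^2\le0$ and $\pm x_3-x_1^2\le0$ gives a $1$-exact description. Every ray spanned by $(0,\cos t,\sin t)$ is a limit of normal cones at $0$. By Corollary 5.1, no $C^1$ description has uniformly bounded multipliers or a Lipschitz error bound.

**Example 7.3** (Tameness is needed in Theorem 4.1) Take a planar convex body whose corners are dense in its boundary. Every normal cone has at most two generators. In any finite cover by locally closed sets, one member contains a boundary arc, and $N$ is discontinuous on that arc. By Theorem 3.1, there is no $1$-exact description.

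**Example 7.4** (The smoothness classes differ) The set $\{x_1\ge0,\ x_2\ge-|x_1|^{3/2}\}$ has a $C^1$ description with independent active gradients. However, $P(0)=\{v_1<0,\ v_2\le0\}\cup\{0\}$ is not closed. So for every $C^2$ description, the KKT theorem fails at $0$ for some quadratic objective.

Next, let $S=\{x_2^2\le x_3x_1^2\}$. The constraint is regular off the $x_3$-axis. On the axis, $P(x)$ is a plane for $x_3<0$ and is $\{0\}$ for $x_3\ge0$. Theorem 4.1 gives an $\infty$-exact description.

No analytic description of this set is exact. Otherwise some constraint would be active, with nonzero gradient, at uncountably many points of the negative half-axis. It would then vanish on the whole axis. Its gradient would vanish on the positive half-axis, and hence on the whole axis, which is a contradiction.

**Example 7.5** (An algebraic obstruction) Consider

$$B=\Bigl\{x\in\mathbb R^3:\ x_2^2+x_3^2+\sqrt{1+x_3^2}\,|x_2|\le x_1\le1\Bigr\}.$$

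The functions $x_2^2+x_3^2\pm\sqrt{1+x_3^2}\,x_2$ are convex on the unit disc. So $B$ is a convex body with an analytic description satisfying the MFCQ. It is also basic: with $y=x_1-x_2^2-x_3^2$, it is given by $y\ge0$, $y^2\ge(1+x_3^2)x_2^2$ and $x_1\le1$.

At $(t^2,0,t)$ with $|t|<1$, the extreme normals are $(-1,\pm\sqrt{1+t^2},2t)$. A polynomial field cannot span such a ray for infinitely many $t$, because $1+t^2$ is not a square in $\mathbb R(t)$. Hence $B$ has no exact polynomial description.

**Example 7.6** (The reach of the $p$-factor rule) The circular cone $L\subset\mathbb R^3$ has no $1$-exact description. Its base is a disc, so Theorem 6.2 applies, and the constraints $-x_1\le0$, $x_2^2+x_3^2-x_1^2\le0$ satisfy the $2$-factor rule at $0$.

In $\mathbb R^4$, consider $L\times\mathbb R$ and the cone over the body of Example 7.5. By Theorem 6.2, neither has a description that satisfies the $p$-factor rule at $0$, whatever $p$ is.

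## 8 Comparison with Other Results

The closest work is [1]. Its Section 5 adds nonnegative combinations of the given constraints in order to expose second derivatives. That operation leaves $K_g(x)$ unchanged, so it cannot restore the classical theorem. We allow all valid constraints. Theorem 6.2 determines, for convex tangent cones, what any rewriting in the same variables can achieve for the $p$-factor rule. Example 7.6 shows that the rule covers sets on which the classical theorem cannot be restored. It also shows that no such reduction covers all problems, even with one linear and one quadratic constraint.

Gould and Tolle [3] characterize the validity of the KKT theorem for one description at one point. Realizing one normal vector by one smooth function is classical [4, Theorem 6.11], and it makes the single-point version of our problem immediate. Theorems 3.1, 4.1 and 6.1 concern one finite family that works at all points simultaneously. They need neither the convexity of [5] nor the rank assumptions of [6,7]. The failure of the KKT conditions for standard formulations of complementarity programs is well known [14]. Under the hypotheses of Corollaries 3.1 and 6.1, it is due to the formulation.

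A different line of work obtains regularity for generic data: [15] classifies constraint qualifications in generic four-parameter families, and [16,17] treat generic perturbations of semialgebraic problems. Our use of stratifications is in the same tradition, but here the feasible set is fixed and the objective is arbitrary.

That regular $C^1$ systems define subsmooth sets is known [8], and the passage from error bounds to multipliers is the standard exact penalty argument. To our knowledge, the converse (c)⇒(d) in Theorem 5.1 is new. It is an analogue, for feasible sets, of the characterizations of $C^1$ manifolds by tangent cones [18]. Finally, the Bröcker–Scheiderer theorem [13, Chap. 10] describes every basic set by $n(n+1)/2$ polynomial inequalities, with no requirement on their gradients. Theorem 4.2 gives a corresponding count for smooth descriptions that must satisfy the KKT theorem.

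## 9 Conclusions

We characterized the closed subsets of $\mathbb R^n$ on which the KKT theorem can be restored by finitely many $C^1$ constraints. For tame sets, in every smoothness class, the only obstruction is a nonpolyhedral normal cone. For compact sets and $C^1$ constraints, bounded multipliers can be obtained exactly when the set is subsmooth and its normal cone is piecewise uniformly continuous. Polynomial descriptions meet a further, algebraic obstruction, which also governs the $p$-factor rule at points with a convex tangent cone.

These are existence results in finite dimensions, and we make no claim about the numerical quality of the constraints they produce. We have not obtained a necessary and sufficient criterion for the $p$-factor rule when the tangent cone is nonconvex and its convex hull is not polyhedral. The case of arbitrary closed sets in the classes $C^r$, $r\ge2$, also remains open.
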